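# On the Collaborative Effect: ADMM Makes Affine Sparse Subspace Clustering Consistent on Separated Convex Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Affine sparse subspace clustering (ASSC) writes each of $N$ data points as an affine combination of the others with least $\ell_1$ norm, and applies spectral clustering to the coefficients. When the subspaces are dependent, the extreme points of a cluster may be forced to use other clusters, while the interior points have many optimal representations. Li, You and Vidal observed that the alternating direction method of multipliers (ADMM) tends to select dense ones, and that the clustering can then be right despite the wrong connections. We prove this collaborative effect for ADMM started at zero, with any fixed penalty $\mu\ge N/2$, and run to convergence.

For every data set, ADMM represents a point in the convex hull of the others with weight at least $1/(2N)$ on every other data point of some closed half-space through it. Now let noiseless data be sampled from fixed distributions with compact convex supports, where each subspace misses the convex hull of the other supports. For large $N$, the normalized Laplacian then has an eigengap of constant size at the number of subspaces. If $d$ is the largest subspace dimension, spectral clustering makes no error for $d\le2$, $O(\log N)$ errors for $d=3$, and $O(N^{1-2/(d-1)})$ errors for $d\ge4$. The solver is essential. On two parallel segments, with high probability, no optimal coefficient matrix is subspace-preserving, and some optimal matrix mislabels a quarter of the points.

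## I. Introduction

Subspace clustering asks to partition data that lie on several low-dimensional subspaces. In sparse subspace clustering (SSC) [2], each point is expressed through the others by $\ell_1$ minimization, and the coefficients define a graph to which spectral clustering is applied. The theory of this method is built around the *subspace-preserving property*, which says that no edge joins two different subspaces [2], [3].

That property is not sufficient for correct clustering, because a subspace may split into several components [5]. Known remedies add a merging step [6] or a second regularizer [7], [8], and exact clustering has also been proved for other neighborhood rules [9]. The property is not necessary either, since spectral clustering can tolerate wrong edges if the right ones are strong enough.

**Affine Sparse Subspace Clustering.** For points $x_1,\dots,x_N\in\mathbb R^D$ on affine subspaces $\mathcal A_1,\dots,\mathcal A_n$, ASSC solves, for each $j$,

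$$\min_{c_j}\|c_j\|_1\quad\text{s.t.}\quad x_j=\sum_i c_{ij}x_i,\quad \sum_i c_{ij}=1,\quad c_{jj}=0.\tag{1}$$

With $C=(c_{ij})$, the affinity is $|C|+|C|^\top$.

Li, You and Vidal [1] showed that $C$ is subspace-preserving if the subspaces are affinely independent; see also [4]. For $n$ subspaces of dimension $d$, this requires $D\ge n(d+1)-1$. They also found a much weaker separation condition that handles every point except the extreme points of each cluster.

**The Collaborative Effect.** Every convex combination has $\ell_1$ norm one, so (1) cannot distinguish among the convex representations of an interior point. The solver makes that choice. In the experiments of [1], ADMM chose dense representations, which tied the extreme points to their own clusters. On two parallel lines the clustering was exact, although the graph had wrong edges. The theory in [1] shows that dense optimal solutions exist, and leaves the following question open.

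**Problem 1.** *Under the separation condition alone, does ASSC, solved by ADMM and followed by spectral clustering, recover the clusters?*

**Paper Contributions.** We answer this question for large samples from distributions with compact convex supports. Throughout, ADMM starts at zero, has a fixed penalty $\mu\ge N/2$, and is run to convergence.

- *A half-space property.* For arbitrary data, ADMM spreads the representation of a non-extreme point over a whole half-space, with an explicit lower bound on each weight (Theorem III.1).
- *Hubs.* In a large separated sample, a constant fraction of the points of a cluster of size $N_\ell$ give weight at least $1/(3N_\ell)$ to every other point of that cluster (Theorem IV.1).
- *Correct clustering with wrong connections.* The eigengap reveals $n$, and the fraction of errors tends to zero. For subspaces of dimension at most two there are eventually no errors (Theorem IV.3). The assumptions allow any number of subspaces already when $D=d+1$.
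- *Dependence on the solver.* The same conclusion is false for general optimal solutions of (1) (Theorem V.1).

**Paper Outline.** Section II specifies the algorithm. Section III studies the solution selected by ADMM. Section IV proves the clustering guarantee, Section V gives the example, and Section VI concludes. The technical lemmas are proved in the Appendix.

## II. Preliminary on ADMM and Spectral Clustering

Fix $j$. Let $B$ have the columns $(x_i-x_j;1)$ for $i\neq j$, and let $e=(0;1)\in\mathbb R^{D+1}$. Problem (1) is the minimization of $\|z\|_1$ subject to $z=c$ and $Bc=e$. Write $S_\tau(a)=\operatorname{sign}(a)\max(|a|-\tau,0)$. ADMM is the iteration

$$\begin{aligned}
z^{t+1}&=S_{1/\mu}(c^t-y^t/\mu),\\
c^{t+1}&=(I+B^\top B)^{-1}\big(z^{t+1}+B^\top e+(y^t-B^\top\beta^t)/\mu\big),\\
y^{t+1}&=y^t+\mu(z^{t+1}-c^{t+1}),\\
\beta^{t+1}&=\beta^t+\mu(Bc^{t+1}-e).
\end{aligned}\tag{2}$$

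This is the splitting used in [1]. There the penalty grows geometrically, whereas we hold it fixed. We start from $c^0=y^0=0$ and $\beta^0=0$, and call $\lim_t z^t$ the *ADMM solution*.

Let $A=|C|+|C|^\top$, and let $\Delta$ be the diagonal matrix of its row sums. The eigenvalues $\lambda_1\le\dots\le\lambda_N$ of the normalized Laplacian are those of $(\Delta-A)f=\lambda\Delta f$. The associated quadratic form is

$$\mathcal E(f)=f^\top(\Delta-A)f=\sum_{i,j}|c_{ij}|(f_i-f_j)^2.$$

Let $F\in\mathbb R^{N\times n}$ contain the first $n$ eigenvectors, scaled so that $F^\top\Delta F=NI$. *Spectral clustering* applies $k$-means with $n$ centers to the rows of $F$, with or without normalizing the nonzero rows to unit length [10]. We allow any $k$-means solution whose cost is within a fixed factor of the optimum. Errors are counted up to a permutation of the labels.

## III. Analysis of the Solution Selected by ADMM

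### A. Review of Known Results

Let $x_j$ be in the relative interior of the convex hull of its cluster, which spans $\mathcal A_\ell$. By [1], all solutions of (1) are subspace-preserving if and only if $\mathcal A_\ell$ misses the convex hull of the other clusters. Moreover, some solution is positive on all other points of the cluster. This gives no lower bound on the weights that a solver returns, and we need such a bound to outweigh the wrong edges.

Work on first-order methods describes how active constraints are identified near a possibly degenerate limit [11], [12]. A modified primal-dual method that selects strictly complementary solutions is given in [13]. Our question concerns the size of the entries in the limit of (2), uniformly as the number of variables grows.

### B. ADMM as an Iteration on Affine Functions

For $u,v\in\mathbb R^N$ we use the normalized quantities

$$\langle u,v\rangle=\frac1N\sum_i u(i)v(i),\qquad |u|_2=\langle u,u\rangle^{1/2},\qquad |u|_1=\frac1N\sum_i|u(i)|.$$

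An affine function $p$ on $\mathbb R^D$ also stands for the vector $(p(x_i))_i$. On affine functions we use the inner product

$$[p,q]=\langle p,q\rangle+\nabla p\cdot\nabla q/N,$$

which does not depend on $j$. Put $\theta=N/\mu$, so that $\mu\ge N/2$ means $\theta\le2$.

**Lemma III.1.** *Let $w_k=Nz^{k+1}$, extended by $w_k(j)=0$. Then $w_0=0$, and there are affine functions $q_k,r_k$, with $q_{-1}=0$, such that for $k\ge0$*

$$\begin{aligned}
[r_k,p]&=p(x_j)-\langle w_k,p\rangle\quad\text{for all affine }p,\\
q_k&=q_{k-1}+r_k,\\
w_{k+1}(i)&=S_\theta\big(w_k(i)+q_k(x_i)+r_k(x_i)\big)\quad(i\ne j).
\end{aligned}\tag{3}$$

Call $w$ *feasible* if $w(j)=0$ and $\langle w,p\rangle=p(x_j)$ for all affine $p$. This means that $w/N$ is feasible for (1). A *saddle point* is a pair $(w,q)$ with $w$ feasible, $q$ affine, and $q(x_i)\in\theta\,\partial|\cdot|(w(i))$ for $i\neq j$. By linear programming duality, saddle points exist whenever (1) is feasible, and their first components are $N$ times the solutions of (1).

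Set

$$\xi_k=(w_k,q_{k-1}),\qquad v_{k+1}=w_k+q_k+r_k-w_{k+1},\qquad s_{k+1}=\theta-v_{k+1}.$$

For $i\ne j$ we have $v_{k+1}(i)\in\theta\,\partial|\cdot|(w_{k+1}(i))$, and therefore $s_{k+1}(i)\ge0$. Let $Q$ be the symmetric bilinear form of the seminorm

$$\|(w,q)\|_Q^2=|w|_2^2-2\langle w,q\rangle+[q,q]=|w-q|_2^2+\|\nabla q\|_2^2/N.$$

The next lemma is the usual proximal point description of ADMM [14], [15] in these variables.

**Lemma III.2.** *For every pair $(w,q)$,*

$$Q\big(\xi_k-\xi_{k+1},(w,q)\big)=\langle v_{k+1}-q_k,w\rangle+\langle w_{k+1},q\rangle-q(x_j).\tag{4}$$

*For every $\xi=(w,q)$,*

$$\begin{aligned}
\|\xi_k-\xi\|_Q^2-\|\xi_{k+1}-\xi\|_Q^2={}&\|\xi_k-\xi_{k+1}\|_Q^2+2\big(\theta|w_{k+1}|_1-\langle w_{k+1},q\rangle\big)\\
&+2\big(q(x_j)-\langle v_{k+1},w\rangle+\langle q_k,w\rangle-q_k(x_j)\big).
\end{aligned}\tag{5}$$

*If $\xi=(w,q)$ is a saddle point, then $\|\xi_k-\xi\|_Q$ is nonincreasing, and*

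$$[q_k-q,q_k-q]^{1/2}\le\|\xi_k-\xi\|_Q,\qquad |w_{k+1}-w|_2\le2\|\xi_k-\xi\|_Q.\tag{6}$$

*If (1) is feasible, then $\xi_k$ converges to a saddle point $\xi_\infty=(w_\infty,q_\infty)$.*

### C. The Half-Space Property

Define functions on $\mathbb R^D$ by

$$W_0=0,\qquad W_{k+1}=S_\theta\circ(W_k+q_k+r_k),\qquad \Lambda_k=\sum_{t=0}^{k-1}(q_t+r_t-\theta).$$

Then $w_k(i)=W_k(x_i)$ for $i\ne j$, and $\Lambda_k$ is affine. Since $S_\theta(a)\ge a-\theta$,

$$W_k\ge\Lambda_k\ \text{ on }\mathbb R^D,\qquad\text{and}\qquad w_k=\Lambda_k+\sum_{t=1}^k s_t.\tag{7}$$

So the weights always have an affine minorant. We show that this minorant ends up positive at the point being represented.

**Theorem III.1 (Half-space property).** *Let $x_j$ lie in the convex hull of the other data points, let $\mu\ge N/2$, and let $c_j$ be the ADMM solution. Then*

$$\liminf_{k\to\infty}\Lambda_k(x_j)\ge\tfrac12|w_\infty|_2^2.\tag{8}$$

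*Consequently, there is a closed half-space $H$ with $x_j$ on its boundary such that*

$$c_{ij}\ge\tfrac12\|c_j\|_2^2\ge\frac1{2N}\qquad\text{for all }i\neq j\text{ with }x_i\in H.$$

*Proof.* Apply (5) to the pair $\xi=(0,\theta)$. The first two terms on the right are nonnegative, and the third equals $2(\theta-q_k(x_j))$. Since $\|\xi_0-\xi\|_Q^2=\theta^2$, summation gives

$$\Lambda_k(x_j)=q_{k-1}(x_j)+\sum_{t=0}^{k-1}\big(q_t(x_j)-\theta\big)\ge q_{k-1}(x_j)+\tfrac12\|\xi_k-\xi\|_Q^2-\tfrac12\theta^2.$$

The optimal value of (1) is one, so

$$q_\infty(x_j)=\langle w_\infty,q_\infty\rangle=\theta|w_\infty|_1=\theta.$$

Hence $\langle w_\infty,q_\infty-\theta\rangle=0$, and $\|\xi_\infty-\xi\|_Q^2\ge|w_\infty|_2^2$. The limit of the lower bound is therefore at least $\frac12|w_\infty|_2^2+\theta(1-\theta/2)$. This proves (8), because $\theta\le2$.

Pass to a subsequence on which the set $\{i\ne j:\Lambda_k(x_i)\ge\Lambda_k(x_j)\}$ is constant. It includes all $i\ne j$ with $x_i$ in some closed half-space through $x_j$. For these $i$, (7) and (8) give $w_\infty(i)\ge\frac12|w_\infty|_2^2$. Substitute $w_\infty=Nc_j$, and note that $\|c_j\|_2^2\ge1/N$ because the entries sum to one. ∎

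For example, suppose that every closed half-space containing $x_j$ contains at least $m$ other data points. Then $c_j$ has at least $m$ entries of size $1/(2N)$ or more, and $\|c_j\|_2^2\le2/m$.

The theorem also shows why the clusters must be separated if the wrong weights are to be small. If every such half-space contains $m$ points of other clusters, then ADMM puts weight at least $m/(2N)$ on those clusters. This happens even when a subspace-preserving optimal solution exists.

## IV. Collaborative Effect and Correct Clustering

### A. The Data Model

**Definition 1 (Separated convex model).** Let $\nu=\sum_{\ell=1}^n\pi_\ell\nu_\ell$ be a fixed mixture of probability measures, with $n\ge2$ and $\pi_\ell>0$. The support $K_\ell$ of $\nu_\ell$ is compact and convex. Its affine hull is $\mathcal A_\ell$, of dimension $d_\ell\ge1$. We assume

$$\mathcal A_\ell\cap\operatorname{conv}\Big(\bigcup_{\ell'\ne\ell}K_{\ell'}\Big)=\emptyset\qquad\text{for every }\ell.\tag{9}$$

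For each $N$ the data lie in $\bigcup_\ell K_\ell$, and their empirical measure converges weakly to $\nu$ as $N\to\infty$.

Independent samples from $\nu$ satisfy the last requirement almost surely. Condition (9) is the condition of [1], applied to the supports. It allows parallel and intersecting subspaces. For instance, the $K_\ell$ may be slightly shrunken copies of any number of facets of a polytope in $\mathbb R^{d+1}$.

We use the following notation.

- $I_\ell$ is the index set of cluster $\ell$, $N_\ell=|I_\ell|$, and $d=\max_\ell d_\ell$.
- $m_\ell$ is the mean of $\nu_\ell$, which lies in the relative interior of $K_\ell$. We put $K'_\ell=m_\ell+0.9(K_\ell-m_\ell)$.
- $h_\ell$ is an affine function that vanishes on $\mathcal A_\ell$ and takes values in $[h_0,1]$ on the other supports, where $h_0>0$. It exists by (9): project along $\mathcal A_\ell$, and strictly separate a point from a compact convex set.
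- $\Omega=\operatorname{conv}\bigcup_\ell K_\ell$, and $\|p\|_*=\sup_\Omega|p|+\|\nabla p\|_2$.
- When $j$ is fixed, $|u|_{1,\ell}=\frac1N\sum_{i\in I_\ell\setminus\{j\}}|u(i)|$.

The iterates $z^t$ depend on the data only through $B^\top B$ (see Appendix A). We may therefore assume that $\Omega$ has full dimension. The letter $M$ denotes constants that depend only on $\nu$ and on the $k$-means approximation factor. Neither $M$ nor the meaning of "large $N$" depends on $j$, on $k$, or on $\mu\ge N/2$.

**Lemma IV.1 (Sampling).** *In the separated convex model, each of the following holds for large $N$.*

*(a) Every affine $p$ satisfies $\|p\|_*^2\le M[p,p]$ and $\sup_{K_\ell}|p|\le M|p|_{1,\ell}$.*

*(b) Given $\delta>0$, every open ball of radius $\delta$ centered in $K_\ell$ contains at least $\rho(\delta)N$ data points of $K_\ell$, where $\rho(\delta)>0$. The same holds with $K'_\ell$ in place of $K_\ell$.*

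*(c) Given $L,\varepsilon>0$, there is $\eta>0$, independent of $N$, with the following property. If an $L$-Lipschitz function on $\Omega$ has mean square at most $\eta$ on the data, with up to two points omitted, then its modulus is at most $\varepsilon$ on $\bigcup_\ell K_\ell$.*

*(d) If $x_j\in K'_\ell$, there is a feasible $w^\circ$ that lies between $1/M$ and $M$ on $I_\ell\setminus\{j\}$ and vanishes elsewhere.*

### B. Interior Points: Existence of Hubs

The half-spaces of Theorem III.1 could, on the face of it, all miss part of a cluster. To exclude this we find points whose weights have a minorant that is positive on the entire cluster. We need two facts. At a bounded value of $\theta k$, the weights depend continuously on the point being represented. After that time, they cannot decrease by much. A superscript $j$ will indicate the run for $x_j$.

**Lemma IV.2 (Stability).** *In the separated convex model, let $\theta\le2$ and let $N$ be large. On $\Omega$, the functions $W_k$ and $\Lambda_k$ have supremum norm and Lipschitz constant at most $M(1+\theta k)$. For all $j,j'$,*

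$$|w_k^j-w_k^{j'}|_2^2\le M(1+\theta k)^2\big(\|x_j-x_{j'}\|_2+1/N\big).$$

**Lemma IV.3 (Settling).** *In the separated convex model, for every $\varepsilon>0$ there is $T$ with the following property. For large $N$, all $\theta\le2$, $k=\lceil T/\theta\rceil+1$, and every $x_j\in K'_\ell$,*

$$w_\infty(i)\ge W_k(x_i)-\varepsilon\quad(i\in I_\ell\setminus\{j\}),\qquad \Lambda_k(x_j)\ge\frac1{2\pi_\ell}-\varepsilon,\qquad \Lambda_k(m_\ell)\le\frac1{\pi_\ell}+\varepsilon.$$

**Definition 2 (Hub).** An index $j\in I_\ell$ is a *hub* if $c_j\geq 0$ and $c_{ij}\ge1/(3N_\ell)$ for every $i\in I_\ell\setminus\{j\}$.

**Theorem IV.1 (Hubs).** *In the separated convex model there is $\rho>0$ such that, for large $N$ and every $\mu\ge N/2$, the ADMM solutions have at least $\rho N$ hubs in each cluster.*

*Proof.* Fix $\ell$ and $\varepsilon=1/100$, and take $T$ and $k$ from Lemma IV.3. Since $\theta k\le T+4$, all the functions $W_k^j$ and $\Lambda_k^j$ have a common Lipschitz constant $L$, independent of $N$ and $\mu$. By Lemmas IV.2 and IV.1(c), there is $\delta\in(0,\varepsilon/L)$ such that, for large $N$,

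$$\sup_{K_\ell}|W_k^j-W_k^{j'}|\le\varepsilon\qquad\text{whenever }\|x_j-x_{j'}\|_2\le2\delta.\tag{10}$$

Let $J=\{j:x_j\in K'_\ell\}$. For $x\in K'_\ell$, let the weights $\varphi_j(x)$, $j\in J$, be proportional to $\max(\delta-\|x-x_j\|_2,0)$ and sum to one. By Lemma IV.1(b) they are well defined and continuous. Put

$$G(x)=\sum_{j\in J}\varphi_j(x)\nabla\Lambda_k^j.$$

Following the argument of Hartman and Stampacchia [16], apply Brouwer's theorem to $x\mapsto\operatorname{proj}_{K'_\ell}(x-G(x))$. A fixed point $x^*$ satisfies $G(x^*)\cdot(x-x^*)\ge0$ for all $x\in K'_\ell$. Thus the affine function

$$\bar\Lambda=\sum_{j\in J}\varphi_j(x^*)\Lambda_k^j$$

attains its minimum over $K'_\ell$ at $x^*$. Only points within $\delta$ of $x^*$ enter this sum, so Lemma IV.3 gives

$$\bar\Lambda\ge\frac1{2\pi_\ell}-2\varepsilon\ \text{ on }K'_\ell,\qquad \bar\Lambda(m_\ell)\le\frac1{\pi_\ell}+\varepsilon.$$

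For $y\in K_\ell$, the point $0.9y+0.1m_\ell$ lies in $K'_\ell$. It follows that $\bar\Lambda(y)\ge\frac4{9\pi_\ell}-3\varepsilon$.

Now take any $j\in J$ with $\|x_j-x^*\|_2<\delta$. There are at least $\rho(\delta)N$ such indices. By (10) and (7), on $K_\ell$ we have

$$W_k^j\ge\sum_{j'\in J}\varphi_{j'}(x^*)W_k^{j'}-\varepsilon\ge\bar\Lambda-\varepsilon.$$

Lemma IV.3 then gives, for all $i\in I_\ell\setminus\{j\}$ and large $N$,

$$Nc_{ij}\ge\frac4{9\pi_\ell}-5\varepsilon\ge\frac{N}{3N_\ell}.$$

Finally, $c_j\ge0$ because the optimal value of (1) is one, by Lemma IV.1(d). ∎

### C. Extreme Points: The Weight of Wrong Connections

Let $\omega$ be the sum of $|c_{ij}|$ over all pairs $i,j$ in different clusters. The next bound does not depend on the solver. Its proof uses the packing argument of Dudley [17] and of Bronshtein and Ivanov [18].

**Theorem IV.2 (Wrong weight).** *In the separated convex model, (1) is feasible for all $j$ once $N$ is large. Uniformly over all optimal $C$, we then have $\|c_j\|_1\le2$ and*

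$$\omega=\begin{cases}o(1),&d\le2,\\ O(\log N),&d=3,\\ O(N^{1-2/(d-1)}),&d\ge4.\end{cases}$$

*Proof.* For $j\in I_\ell$, let $P_j$ be the convex hull of the other points of the cluster. Let $y_j$ be the point of $P_j$ nearest to $x_j$, and put $\tau_j=\|x_j-y_j\|_2$. By Lemma IV.1(b), $\tau_{\max}=\max_j\tau_j\to0$. By the same lemma, $P_j$ contains a ball of $\mathcal A_\ell$ with center $m_\ell$ and fixed radius $R>0$.

If $\tau_j>0$, put $u_j=(x_j-y_j)/\tau_j$. Then

$$x_j=y_j+\frac{\tau_j}{2R}\big((m_\ell+Ru_j)-(m_\ell-Ru_j)\big).$$

So in all cases (1) is feasible, with value at most $1+\tau_j/R$. For an optimal $c_j$, the constraints give $\sum_ic_{ij}(1-h_\ell(x_i))=1$. Therefore

$$h_0\sum_{i\notin I_\ell}|c_{ij}|\le\sum_i\Big(|c_{ij}|-c_{ij}\big(1-h_\ell(x_i)\big)\Big)=\|c_j\|_1-1\le\frac{\tau_j}{R}.\tag{11}$$

Hence $\omega\le M\sum_j\tau_j$.

Suppose that $i\ne j$ lie in $I_\ell$ and $\tau_i,\tau_j\ge t$, where $0<t\le1$. We have $u_j\cdot(x_j-x_i)\ge t$ and $u_i\cdot(x_i-x_j)\ge t$. Thus

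$$\|(x_j+u_j)-(x_i+u_i)\|_2^2\ge4(u_j-u_i)\cdot(x_j-x_i)\ge8t.$$

Enlarge the convex hull of the cluster by the unit ball, within $\mathcal A_\ell$. The point $x_j+u_j$ maximizes the linear function given by $u_j$ on this body, so it lies on the relative boundary. That boundary is the image of an enclosing $(d_\ell-1)$-sphere of fixed radius under nearest-point projection, which is 1-Lipschitz. So at most $Mt^{-(d_\ell-1)/2}$ indices of $I_\ell$ have $\tau_j\ge t$. Consequently

$$\sum_j\tau_j\le\int_0^{\tau_{\max}}\min\big(N,Mt^{-(d-1)/2}\big)\,dt.$$

Evaluating the integral gives the three cases. ∎

### D. Eigengap and Provably Correct Clustering

We state the spectral step for a general partition, since we use it again in Section V.

**Lemma IV.4.** *For each $N$, let the columns of $C$ have $\ell_1$ norms in $[1,2]$. Partition the indices into $n$ blocks of size at least $N/M$, and let $\omega$ be the sum of $|c_{ij}|$ over pairs in different blocks. Suppose that a linear map $f\mapsto\bar f$ into the block-constant vectors satisfies*

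$$\|f-\bar f\|_2^2\le\kappa\,\mathcal E(f)\quad\text{for all }f,$$

*where $\kappa\ge1$ and $\kappa\omega=o(N)$. Then $\lambda_n=O(\omega/N)$ and $\lambda_{n+1}\ge1/(2+6\kappa)$. For large $N$, spectral clustering returns the partition up to $O(\kappa\omega)$ errors.*

**Theorem IV.3 (Correct clustering).** *In the separated convex model, compute each column of $C$ as the limit of ADMM (2), started at zero with a fixed penalty $\mu\ge N/2$. There is $\gamma>0$, depending only on $\nu$, such that the following hold for large $N$, uniformly in $\mu$.*

*(a) $\lambda_n=o(1)$ and $\lambda_{n+1}\ge\gamma$.*

*(b) Spectral clustering mislabels at most $M\omega$ points. In particular, it mislabels no point if $d\le2$, $O(\log N)$ points if $d=3$, and $O(N^{1-2/(d-1)})$ points if $d\ge4$.*

*Proof.* Let $H_\ell$ be the set of hubs in $I_\ell$. On $I_\ell$, let $\bar f$ equal the average of $f$ over $H_\ell$. Keep only the hub columns in $\mathcal E(f)$. By Theorem IV.1 and convexity of the square,

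$$\mathcal E(f)\ge\frac1{3N}\sum_\ell\sum_{i\in I_\ell}\sum_{j\in H_\ell}(f_i-f_j)^2\ge\frac\rho3\|f-\bar f\|_2^2.$$

Apply Lemma IV.4 with $\kappa=3/\rho$, using Theorem IV.2 to bound $\omega$. If $d\le2$, the number of errors is an integer that tends to zero. ∎

Two further cases give exact clustering in every dimension.

**Corollary IV.1.** *Assume the setting of Theorem IV.3.*

*(a) If the samples are independent and each $\nu_\ell$ is uniform on a polytope, then spectral clustering is exact with probability tending to one.*

*(b) If the columns of $C$ that have a negative entry are set to zero, then for large $N$ the connected components of the affinity graph are exactly the clusters.*

*Proof.* (a) Only vertices of the cluster hulls have $\tau_j>0$. For uniform samples from a polytope of dimension $d_\ell$, the expected number of vertices is $O(\log^{d_\ell-1}N)$ [19]. A union bound over a net shows that $\tau_{\max}\le N^{-1/(2d)}$ with probability tending to one. So $\omega\to0$ in probability.

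(b) The remaining columns have $\ell_1$ norm one, so they are subspace-preserving by (11). They include the hubs, and one hub connects its whole cluster. ∎

## V. An Example: Two Parallel Segments

We consider a random variant of the two-line experiment in [1]. Let $K_1=[0,1]\times\{0\}$ and $K_2=[0,2]\times\{1\}$. Draw the points independently from the equal mixture of the uniform distributions on these segments.

**Theorem V.1 (The solver matters).** *In this example, with probability tending to one:*

*(a) no optimal $C$ is subspace-preserving;*

*(b) the ADMM solutions with $\mu\ge N/2$ give exact clustering;*

*(c) some optimal $C$ makes spectral clustering mislabel at least $N/4$ points.*

*Proof.* Part (b) follows from Theorem IV.3. The probabilistic assertions below hold with probability tending to one.

(a) Let $t_1<\dots<t_m$ be the horizontal coordinates in the first cluster, and put $g=t_2-t_1$. This spacing is of order $1/N$, so $g\ge N^{-5/4}$.

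The second cluster has width at least $3/2$. We can represent $t_1$ as $t_2$ plus a multiple of the difference of the two extreme points of that cluster. This costs at most $1+4g/3$.

In any optimal representation of $t_1$, let $\alpha$ be the $\ell_1$ mass on the second cluster, and let $\alpha'$ be the negative mass on the first. The coefficients on the second cluster sum to zero, so the horizontal constraint gives $g\le\alpha+\alpha'$. Optimality gives $\alpha+2\alpha'\le4g/3$. Hence $\alpha\ge2g/3>0$.

(c) The smallest spacing in a fixed interval is of order $N^{-2}$ in probability. So we can choose $t_a,t_{a+1}\in[0.3,0.4]$ and $t_{b-1},t_b\in[0.6,0.7]$, with both spacings at most $N^{-3/2}$. Let $U=\{a,\dots,b\}$. Form three groups, each with two *anchors*:

- the group $U$, with anchors $t_a$ and $t_b$;
- the rest of the first cluster, with anchors $t_1$ and $t_m$;
- the second cluster, with its two extreme points as anchors.

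Represent each non-anchor as a convex combination of the anchors of its group. Represent $t_a$ by $t_1$ and $t_{a+1}$, and $t_b$ by $t_{b-1}$ and $t_m$. These columns have norm one, so they are optimal.

For the four extreme points, take optimal columns that vanish on $U$. These exist, since weight on $U$ can be transferred to $t_2$ and $t_{m-1}$ without changing the constraints or increasing the norm. The total weight between $U$ and its complement is now at most $8N^{-3/2}$.

In each group, at least $N/M$ points give weight at least $1/8$ to both anchors. So the values of any $f$ at the two anchors have squared difference at most $M\mathcal E(f)/N$. Every non-anchor gives weight at least $1/2$ to one of its anchors. Hence the squared deviations of $f$ from its value at an anchor sum to at most $M\mathcal E(f)$ over the group.

By (a), some point of the second cluster has a value whose squared difference from the value at $t_1$ is at most $3\mathcal E(f)/(2g)$. Let $\bar f$ equal the value at $t_a$ on $U$, and the value at $t_1$ elsewhere. Then

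$$\|f-\bar f\|_2^2\le MN^{9/4}\mathcal E(f).$$

Lemma IV.4 applies to the partition $\{U,U^c\}$, with $\kappa\omega=O(N^{3/4})$. So spectral clustering returns this partition up to $o(N)$ points. Since $U$ lies in the first cluster and $|U|\le(0.2+o(1))N$, at least $(0.3-o(1))N$ points are mislabeled. ∎

## VI. Conclusion

For separated convex clusters and large samples, the collaborative effect observed in [1] holds for ADMM with a fixed penalty $\mu\ge N/2$. The weights have an affine minorant, a fixed-point argument turns these minorants into hubs, and the hubs outweigh the wrong connections of the extreme points. Theorem V.1 shows that no analysis using only optimality in (1) can give this conclusion.

Our clustering results are asymptotic for a fixed model, and we give no explicit sample size. We have not treated noise, nonconvex supports, smaller penalties, or growing penalties. We also do not know whether the error bounds for $d\ge3$ are attained.

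## Appendix

### A. Proof of Lemma III.1

Combining the last three lines of (2) gives $y^{t+1}=B^\top\beta^{t+1}$, and this relation also holds at the start. Since $B^\top e=\mathbf 1$, we get $c^{t+1}=(I+B^\top B)^{-1}(z^{t+1}+\mathbf 1)$. So $z^t,c^t,y^t$ depend on the data only through $B^\top B$.

With $\sigma_k=e-Bc^{k+1}$, we have

$$c^{k+1}=z^{k+1}+B^\top\sigma_k,\qquad (I+BB^\top)\sigma_k=e-Bz^{k+1}.$$

Define

$$r_k(x)=N\sigma_k^\top(x-x_j;1),\qquad q_k(x)=-\theta\,(\beta^{k+1})^\top(x-x_j;1).$$

Multiplying the equation for $\sigma_k$ by $(\nabla p;p(x_j))$ gives the first line of (3). The $\beta$-update gives the second line, and the $z$-update gives the third. ∎

### B. Proof of Lemma III.2

Since $\xi_k-\xi_{k+1}=(w_k-w_{k+1},-r_k)$, the left side of (4) equals

$$\langle w_k-w_{k+1}+r_k,w\rangle-\langle w_k-w_{k+1},q\rangle-[r_k,q].$$

Now (3) gives (4). Evaluating (4) at $\xi_{k+1}-\xi$, and using $\langle v_{k+1},w_{k+1}\rangle=\theta|w_{k+1}|_1$, gives (5).

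Let $\xi=(w,q)$ be a saddle point. The first parenthesis in (5) is nonnegative, because $|q(x_i)|\le\theta$ for $i\ne j$. The second equals $\theta|w|_1-\langle v_{k+1},w\rangle\ge0$. This proves monotonicity.

Feasibility of $w$ gives $[q_k-q,p]=Q(\xi_k-\xi,(0,p))$. The first bound in (6) follows by Cauchy–Schwarz. The second follows from

$$|w_{k+1}-w|_2\le\|\xi_{k+1}-\xi\|_Q+|q_k-q|_2.$$

So the sequence is bounded, and $\|\xi_k-\xi_{k+1}\|_Q\to0$ by (5). By (4), every accumulation point is a saddle point. Monotonicity and (6), applied to that point, give convergence. ∎

### C. Proof of Lemma IV.1

(a) The supports are disjoint and compact. So the proportions and the first two moments of the clusters converge, uniformly with respect to omitting one point. The limiting covariances are nondegenerate on the respective affine hulls. This gives the first bound, and also

$$\sup_{K_\ell}p^2\le M|p^2|_{1,\ell}\le M\sup_{K_\ell}|p|\;|p|_{1,\ell}.$$

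(b) Cover $K_\ell$ by finitely many open balls of radius $\delta/2$ centered in $K_\ell$. Each has positive $\nu_\ell$-measure, so weak convergence gives the claim. For $K'_\ell$, convexity shows that its intersection with a $\delta$-ball centered in it contains a ball of $\mathcal A_\ell$ of radius $\min(\delta,1)/M$.

(c) If the modulus exceeds $\varepsilon$ at a point of a support, it exceeds $\varepsilon/2$ within distance $\varepsilon/(2L)$ of that point. Apply (b).

(d) Let $\hat m$ be the mean of the points in $I_\ell\setminus\{j\}$, and write $x_j=0.05\,\hat m+0.95\,x'$. For large $N$, the point $x'$ lies in a fixed compact subset of the relative interior of $K_\ell$.

Take a finite $\delta$-net of $K_\ell$. In each $\delta$-ball around a net point, average the points indexed by $I_\ell\setminus\{j\}$. For a small fixed $\delta$, the convex hull of these averages contains the compact subset. By (b), $x'$ is then a convex combination with weights at most $M/N$. Mixing it with the uniform weights for $\hat m$ gives $w^\circ/N$. ∎

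### D. Proof of Lemma IV.2

From (3) and the definition of $v_{k+1}$,

$$[q_{k+1},p]=[q_k+r_k,p]-\langle w_{k+1}-w_k,p\rangle=\langle v_{k+1},p\rangle+\nabla(q_k+r_k)\cdot\nabla p/N.$$

Here $|v_{k+1}(i)|\le\theta$ for $i\ne j$, and $v_{k+1}(j)=(q_k+r_k)(x_j)$. Take $p=q_{k+1}$ and use Lemma IV.1(a). This gives

$$\|q_{k+1}\|_*\le M\theta+\frac MN\big(\|q_k\|_*+\|q_{k-1}\|_*\big).$$

Also $\|q_0\|_*\le M$. For large $N$, induction yields

$$\|q_k\|_*+\|r_k\|_*\le Ma_k,\qquad a_k=\theta+2^{-k}.\tag{12}$$

We have $\sum_{t<k}a_t\le2+\theta k$. The map $S_\theta$ is 1-Lipschitz and fixes zero, so the bounds on $W_k$ and $\Lambda_k$ follow.

Mark the run for $j'$ by primes, and put $\zeta_k=\xi_k-\xi'_k$ and $p_k=q_k-q'_k$. Both runs have the same form $Q$. Subtract the two versions of (4) and evaluate at $\zeta_{k+1}$:

$$\|\zeta_k\|_Q^2-\|\zeta_{k+1}\|_Q^2\ge2\langle v_{k+1}-v'_{k+1},w_{k+1}-w'_{k+1}\rangle-2p_k(x_j)+2p_k(x_{j'}).$$

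In the inner product, the coordinates other than $j,j'$ contribute nonnegatively, by monotonicity of the subdifferential. Those two coordinates contribute at least $-Ma_k(1+\theta k)/N$. The last two terms together are at least $-Ma_k\|x_j-x_{j'}\|_2$. Since $\zeta_0=0$,

$$\|\zeta_k\|_Q^2\le M(1+\theta k)^2\big(\|x_j-x_{j'}\|_2+1/N\big).$$

Finally, $[p_k,p]=Q(\zeta_k,(0,p))+p(x_j)-p(x_{j'})$. Hence $|p_k|_2\le\|\zeta_k\|_Q+M\|x_j-x_{j'}\|_2$. Combine this with $|w_{k+1}-w'_{k+1}|_2\le\|\zeta_{k+1}\|_Q+|p_k|_2$. ∎

### E. Proof of Lemma IV.3

*Step 1: an iterate with small residuals.* Let $q^\circ=\theta(1-h_\ell)$, and take $w^\circ$ from Lemma IV.1(d). Then $\xi^\circ=(w^\circ,q^\circ)$ is a saddle point with $\|\xi^\circ\|_Q\le M$.

Write $w_t=u_t+b_t$, where $u_t$ equals $\max(w_t,0)$ on $I_\ell$ and is zero elsewhere. For $\xi=\xi^\circ$ and $k=t-1$, the first parenthesis in (5) is at least $\theta h_0|b_t|_1$. The second equals $\langle s_t,w^\circ\rangle\ge|s_t|_{1,\ell}/M$. Thus

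$$E_t:=\|\xi_{t-1}-\xi_t\|_Q^2+\theta|b_t|_1+|s_t|_{1,\ell}\le M\big(\|\xi_{t-1}-\xi^\circ\|_Q^2-\|\xi_t-\xi^\circ\|_Q^2\big).\tag{13}$$

In particular $\sum_tE_t\le M$. On the other hand,

$$\sum_{t=1}^{\lceil T/\theta\rceil}\frac{\theta}{1+\theta t}\ge\log\frac{1+T}3.$$

Given $\eta\in(0,1)$, we can therefore choose $T$ so that some $1\le t\le\lceil T/\theta\rceil$ has $E_t\le\eta\theta/(1+\theta t)\le\eta$.

Fix this $t$. By Lemma IV.2, the entries of $b_t$ have modulus at most $M(1+\theta t)$. So $|b_t|_2^2\le M\eta$. From (4) we also get

$$|v_t-q_{t-1}|_2\le\sqrt\eta,\qquad |\langle w_t,p\rangle-p(x_j)|\le\sqrt{\eta\,[p,p]}\quad\text{for all affine }p.\tag{14}$$

*Step 2: a nearby primal solution.* The functional $p\mapsto p(x_j)-\langle u_t,p\rangle$ has norm at most $M\sqrt\eta$, and it depends only on the restriction of $p$ to $\mathcal A_\ell$. The Gram matrix of the affine functions on $\mathcal A_\ell$, taken over $I_\ell\setminus\{j\}$, is uniformly invertible. So we can make $u_t$ feasible by a correction on $I_\ell\setminus\{j\}$ whose entries have modulus at most $M\sqrt\eta$.

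For small $\eta$, mixing the result with $w^\circ$ in proportion $M\sqrt\eta$ makes it nonnegative. By (6), $|w_t|_2\le M$. We obtain a feasible $w^*\ge0$, supported on $I_\ell$, with $|w^*-w_t|_2\le M\sqrt\eta$.

*Step 3: a nearby dual solution.* Fix $\varepsilon'\in(0,1)$, and write $q=q_{t-1}$. By (12), $q$ is $M$-Lipschitz. By (14), the function $\max(|q|-\theta,0)$ has mean square at most $2\eta$ on the points other than $x_j$. Also $|q-\theta|_{1,\ell}\le\sqrt\eta+\eta$. If $\eta\le\varepsilon'^2$ is small enough, Lemma IV.1(a) and (c) give

$$|q|\le\theta+\varepsilon'\ \text{ on all supports},\qquad |q-\theta|\le\varepsilon'\ \text{ on }K_\ell.$$

Put $\tilde q=q-(q-\theta)\circ\operatorname{proj}_{\mathcal A_\ell}$. Then $\tilde q=\theta$ on $\mathcal A_\ell$ and $\|\tilde q-q\|_*\le M\varepsilon'$. On all supports, $|\tilde q|\le\theta+\chi$ with $\chi=M\varepsilon'$. Define

$$q^*=(1-\tau)\tilde q+\tau q^\circ,\qquad \tau=\frac{\chi}{\chi+\theta h_0}.$$

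Then $q^*=\theta$ on $\mathcal A_\ell$. On the other supports,

$$|q^*|\le\theta+(1-\tau)\chi-\tau\theta h_0=\theta.$$

Moreover $|q^*-\tilde q|\le\tau(2\theta+\chi)\le M\varepsilon'$ on all supports, uniformly in $\theta$.

So $\xi^*=(w^*,q^*)$ is a saddle point with $\|\xi_t-\xi^*\|_Q\le M\varepsilon'$. Let $k=\lceil T/\theta\rceil+1$. Monotonicity and (6) give, for all $k'\ge k$,

$$\|\xi_{k'}-\xi_\infty\|_Q+|w_{k'}-w_\infty|_2\le M\varepsilon'.\tag{15}$$

*Step 4: the tail.* Sum (13) over the times after $k$ and use (15):

$$\sum_{t>k}|s_t|_{1,\ell}\le M\big(\|\xi_k-\xi^\circ\|_Q^2-\|\xi_\infty-\xi^\circ\|_Q^2\big)\le M\varepsilon'.$$

By (7), $\Lambda_{k'}-\Lambda_k=w_{k'}-w_k-\sum_{k<t\le k'}s_t$ on the data. So Lemma IV.1(a) gives

$$\sup_{K_\ell}|\Lambda_{k'}-\Lambda_k|\le M\varepsilon'\qquad(k'\ge k).\tag{16}$$

For $i\neq j$ we have $w_{k'}(i)\ge w_k(i)+(\Lambda_{k'}-\Lambda_k)(x_i)$. Letting $k'\to\infty$ proves the first claim, with error $M\varepsilon'$.

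The optimal value of (1) is one, so $w_\infty\ge0$. Since $\langle w_\infty,h_\ell\rangle=0$, the vector $w_\infty$ is supported on $I_\ell$. Hence $|w_\infty|_2^2\ge N/N_\ell$. Now (8) and (16) give $\Lambda_k(x_j)\ge N/(2N_\ell)-M\varepsilon'$.

Finally, average $\Lambda_k\le w_k$ over $I_\ell\setminus\{j\}$ and use (15). With $\hat m$ as in Appendix C, this gives $\Lambda_k(\hat m)\le(1+M\varepsilon')N/(N_\ell-1)$. Here $\hat m\to m_\ell$ uniformly in $j$, and $\Lambda_k$ is $M(5+T)$-Lipschitz. Taking $\varepsilon'$ small and then $N$ large proves all three claims. ∎

### F. Proof of Lemma IV.4

Since $g_i^2\le2(g_i-g_j)^2+2g_j^2$, every vector $g$ satisfies

$$g^\top\Delta g=\sum_{i,j}|c_{ij}|(g_i^2+g_j^2)\le2\mathcal E(g)+6\|g\|_2^2.\tag{17}$$

The subspace $\{\bar f=0\}$ has codimension at most $n$, and on it $f^\top\Delta f\le(2+6\kappa)\mathcal E(f)$. This bounds $\lambda_{n+1}$.

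We have $\Delta\succeq I$. A block-constant $f$ therefore satisfies $f^\top\Delta f\ge N\|f\|_\infty^2/M$, while $\mathcal E(f)\le4\omega\|f\|_\infty^2$. This bounds $\lambda_n$.

Let $f$ be a column of $F$. Then $\mathcal E(f)\le N\lambda_n=O(\omega)$, so $\|f-\bar f\|_2^2=O(\kappa\omega)$. Since $\|f\|_2^2\le N$, the vector $\bar f$ has bounded entries. Hence $\mathcal E(f-\bar f)=O(\omega)$, and (17) gives $(f-\bar f)^\top\Delta(f-\bar f)=o(N)$.

Let $\bar F$ have the columns $\bar f$. We have shown that

$$\|F-\bar F\|_F^2=O(\kappa\omega),\qquad \bar F^\top\Delta\bar F/N=I+o(1).$$

The total degree of each block lies between $N/M$ and $4N$. So the $n$ block rows of $\bar F$ are asymptotically orthogonal, with norms bounded above and below. In particular, they are at least a constant $\sigma>0$ apart. Normalizing the rows preserves this separation and the error bound, up to constants.

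We finish with the standard $k$-means argument, as in [20]. Let $Z$ have as its $i$th row the center assigned to point $i$. Comparing its cost with that of $\bar F$ gives $\|Z-\bar F\|_F^2=O(\kappa\omega)$. So all but $O(\kappa\omega)=o(N)$ rows of $Z$ are at distance less than $\sigma/2$ from the corresponding rows of $\bar F$.

Every block has such a row. Thus each of the $n$ disjoint balls of radius $\sigma/2$ around the block rows contains exactly one center, and all these points are labeled correctly. ∎
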